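# The Optimal Time to Agree on a Good Arm without Collision Sensing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-player bandit algorithm of Huang, Combes and Trinh begins by making all players choose the same good arm and stop in the same round. We ask how long this must take. For every instance with small means, we determine the optimal coefficient of $\ln(1/\delta)$ in the expected duration, up to a universal constant. It is a sum of three explicit terms: one for finding the arm, one for stopping together, and one for not knowing the number of players $M$. With $2M$ arms, only one of which yields rewards, losing collision sensing multiplies the optimal duration by $\Theta(\ln M)$ if $M$ is known, and by $\Theta(M/\ln M)$ if it is not.

## 1 Introduction and Contribution

### 1.1 Multi-player Bandits

There are $K$ arms and $M<K$ players. In round $t$, each player selects an arm. A player who is alone on arm $k$ receives $X_k(t)$, and players who share an arm receive $0$. The $X_k(t)$ are independent Bernoulli variables with unknown means $\mu_k$, not all zero. We call a pair $(t,k)$ a *cell*, and write $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ for the sorted means. The players share a clock and the arm labels. They run the same program with independent private randomness.

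### 1.2 Available Information

We compare three settings, indexed by $\sigma$.

1. Each player observes its reward and whether it collided. $M$ is unknown.
2. Each player observes only its reward. $M$ is known.
3. Each player observes only its reward. $M$ is unknown.

Setting 3 is that of Huang, Combes and Trinh [1].

### 1.3 Agreement on a Good Arm

An arm is *good* if its mean is at least $\mu_{(1)}/8$. Player $i$ uses its own observations to choose a stopping time $\tau_i$ and an output $(\tilde k,\tilde\mu)$. The run ends at $\tau=\min_i\tau_i$. A run that ends is an *error* unless all $\tau_i$ are equal, all outputs are equal, and
$$\mu_{(1)}/8\le\tilde\mu\le\mu_{\tilde k}.$$
An algorithm is *$\delta$-correct* if its error probability is at most $\delta$ for every $\mu\neq0$ and, when $M$ is unknown, for every $M<K$. We wish to minimize $\mathbb E\tau$. Throughout, $L=\ln(1/\delta)$.

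This is the task of the subroutine `FindGoodArm` of [1]. The common stopping time is what allows the players to start the next subroutine in step.

### 1.4 Related Work

Musical chairs [2] and communication through collisions [3] are the standard tools of the area, which is surveyed in [4]. Algorithms without collision sensing appear in [3, 5, 6, 7]. The closest work is [1], where `FindGoodArm` takes $O(K^2L/\mu_{(1)})$ rounds and causes regret $O(K^2ML)$. We borrow its virtual arms and its veto by jamming. The fact that a nonzero reward certifies the absence of other players is also central to [6, 8].

Zhang, Miyamoto, Combes and Yang [9] give two players distinct identifiers with regret $O(KL)$, using knowledge of $\mu_{(1)}$ to fix the duration in advance. Zhang, Combes and Yang [10] study error exponents of symmetry breaking, also at a fixed duration. In our problem the players must agree on the duration itself. A cost of common stopping appears in [11], for a different game without collisions.

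Our lower bounds combine three known ideas. Chains of indistinguishable runs come from the coordinated attack problem [12, 13]. Averaging over sets of contenders of all sizes comes from radio networks [14, 15], where isolating one of $n$ stations with error $\epsilon$ leads to bounds of order $\log n\log(1/\epsilon)$. Changes of measure are standard in pure exploration [16]. We know of no earlier lower bound for the task above.

### 1.5 Our Contribution

Let $H_N=\sum_{j\le N}1/j$ and $\bar\mu=\frac1M\sum_{k\le M}\mu_{(k)}$. Define
$$\Phi=\max_{1\le N\le M}\frac{H_N}{\mu_{(1)}+\dots+\mu_{(N)}},\qquad \Psi=\frac{M}{\sum_{k\le M}\mu_{(k)}\ln\left(1+\mu_{(k)}/\bar\mu\right)},$$
$$T_1=\frac{K}{M\mu_{(1)}},\qquad T_2=T_1+\Phi,\qquad T_3=T_1+\Phi+\Psi.$$

We prove that, as $\delta\to0$, **the optimal expected duration in setting $\sigma$ is $\Theta(T_\sigma L)$** on every instance with $M\ge2$ and $\mu_{(1)}\le1/16$. The implied constants are universal. The upper bound needs no restriction on $\mu$. The lower bound needs one, because an arm of mean above $1/8$ can be certified without examining the others.

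| | Equal means $\mu_k=a$ | $\mu_k=a/k$ | $\mu=(a,0,\dots,0)$ |
|---|---|---|---|
| Bound for `FindGoodArm` [1] | $M^2$ | $M^2$ | $M^2$ |
| Optimum, no sensing, $M$ unknown | $1$ | $M/\ln^2M$ | $M/\ln M$ |
| Optimum, no sensing, $M$ known | $1$ | $1$ | $\ln M$ |
| Optimum, collision sensing | $1$ | $1$ | $1$ |

*Table 1: Order of the duration in units of $L/a$, for $K=2M$.*

The term $\Phi$ is caused by simultaneity: it disappears from setting 2 if players may decide at different times. Both $\Phi$ and $\Psi$ involve all of the $M$ best arms. Thus arms that are far too weak to be output can still speed up agreement.

Since $T_3\le4K/\mu_{(1)}$, we improve the leading term of the duration in [1] by a factor of order at least $K$ on every instance. The leading term of the regret drops from $O(K^2ML)$ to $O(KL)$, for any $M$ and without prior information.

## 2 Algorithm and Analysis

The algorithm runs in phases with parameters $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is a large universal constant times $K^{10}$. In each phase the players cheaply draft a plan, audit it, and then try to stop. Every subroutine is padded to a length that depends only on $n$ and $K$. Players therefore stay in step even when they disagree.

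Set $h=\lfloor\sqrt n\rfloor$ and $\ell=L+\sqrt n$. Let $Q$ be the power of two in $[16K^2,32K^2)$. We call $n$ *large* if $n\ge(C_0K/\mu_{(1)})^{C_0}$, for a suitable universal constant $C_0$. In Lemmas 1–4, probabilities are conditional on the history before the phase. All proofs are in the appendix.

### 2.1 Step 1: Ranks and Polls

A *frame* consists of $K^2$ rounds indexed by $(s,k)\in[K]^2$. A player *using* $s$ plays arm $k$ in round $(s,k)$, for every $k$. These are its *own* rounds. In a round $(s',k)$ with $s'\ne s$, it plays an arm other than $k$.

`GetRank` lasts $\lfloor n/K^2\rfloor$ frames. A ranked player uses its rank. An unranked player uses a fresh uniform $s$ in each frame, and takes $s$ as its rank if it is rewarded in one of its own rounds. Ranks are kept across phases.

A `Poll` lasts $h$ frames. A player who *objects* plays arm $k$ in every round $(s,k)$. Unranked players always object. A player who does not object uses its rank, and is *cleared* if it is rewarded in one of its own rounds. In setting 1, it is instead cleared if one of its own rounds has no collision.

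A phase is *clean* if everybody is ranked after `GetRank` and every poll without an objector clears everybody.

**Lemma 1.** *Ranks are always distinct. If a poll clears some player, then nobody objected. For large $n$, the phase is clean with probability at least $15/16$.*

### 2.2 Step 2: Drafting a Plan

`Draft` starts with $K$ polls, the holder of rank $s$ objecting in poll $s$. Each player records the set $R$ of polls in which it was not cleared, and sets $m=|R|$. Its *index* is the position of its rank in $R$. Index 1 is the *leader* and the others are *followers*. The set $R$ contains every rank in use, but it may also contain *phantoms*, that is, ranks held by nobody.

Next, the leader samples each arm $h$ times while the followers avoid that arm. It announces the $K$ reward counts in binary, with one poll per digit, objecting for a 1. Each player records a 1 exactly when it is not cleared. A player's *plan* is the string of $b=O(K\ln n)$ bits that encodes its set $R$ and its recorded counts.

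From the recorded empirical means $\hat\mu_k$, a player computes
$$\nu_k=\tfrac23\,\hat\mu_k\,\mathbf 1\{\hat\mu_k\ge n^{-1/10}\}.$$
Let $\bar\nu,\hat\Phi,\hat\Psi,\hat T$ be $\bar\mu,\Phi,\Psi,T_\sigma$ evaluated at $(\nu,m)$ in place of $(\mu,M)$. The plan is *admissible* if $m<K$, $\nu\neq0$ and
$$n\ge2^{14}\,\hat T\,\ell.\tag{1}$$
In setting 2 we also require $m=M$.

The draft is *accurate* if all players are ranked and hold the same plan, this plan has no phantom, and for all $k$
$$\nu_k\le\tfrac34\mu_k,\qquad \mu_k\le\max\{2\nu_k,\ \mu_{(1)}/K\}.\tag{2}$$

**Lemma 2.** *For large $n$, the probability that the phase is clean but the draft is not accurate is at most $1/16$. An accurate draft satisfies $\hat T\le8T_\sigma$.*

For the rest of the phase, except in polls, arms are renumbered so that $\nu_1\ge\dots\ge\nu_K$, with ties broken by label. To *park* is to play arm $K$ and ignore the reward.

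### 2.3 Step 3: Auditing the Plan

Phantoms are dangerous because the real players rely on them to do part of the sampling. We expose them by scheduling collisions: a reward received during a scheduled collision proves that somebody is missing.

The schedule is as follows. Identify $[m]$ with distinct elements of the field $\mathbb F_Q$. Let $\beta_1,\dots,\beta_m$ be multiples of $1/Q$ with sum at most 1, and fix canonically disjoint sets $F_k\subset\mathbb F_Q$ of sizes $\beta_kQ$. A *sweep* with densities $\beta$ has $Q^3$ rounds, one for each polynomial $f$ of degree at most 2. In round $f$, the indices in the *block* $B_k=\{j\in[m]:f(j)\in F_k\}$ play arm $k$. Indices in no block park.

In `Audit`, a player without a rank or without an admissible plan fails and plays arbitrarily. The others perform all of the following tests, and pass if they fail none.

- **(a) No arm is much better than planned** ($n$ rounds). Cycle $u'=\lfloor n/K\rfloor$ times through the $K$ arms, offset by the index. Fail if some arm gives more than $3\nu_1u'$ rewards.
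- **(b) The top arms are as good as planned** ($n$ rounds). Cycle $u=\lfloor n/m\rfloor$ times through arms $1,\dots,m$, offset by the index. Fail if some arm $k$ gives fewer than $\nu_ku$ rewards.
- **(c) The other players exist** ($2n$ rounds, setting 3 only). Perform $\lfloor n/Q^3\rfloor$ sweeps with $\beta_k=\lfloor Qz/(4m)\rfloor/Q$ for $z=1$. Do the same for $z=z_k:=\sqrt{1+\nu_k/\bar\nu}$. Fail upon a reward on an arm $k\le m$ in a round where $|B_k|\ge2$.

The audit ends with $2b$ polls. In poll $(p,v)$, a player objects unless it passed and bit $p$ of its plan equals $v$. A player is *ready* if it is cleared in all $b$ polls that match its own plan.

Define the deficit $D=\sum_{k\le m}\nu_k\mathbf 1\{\mu_k<\nu_k/2\}$. A plan is *sound* if
$$M>m/2,\qquad\mu_{(1)}\le4\nu_1,\qquad D<1/(12\hat T).$$
Since $\hat T\ge1/\nu_1$, a sound plan has $\mu_1\ge\nu_1/2\ge\mu_{(1)}/8$. Hence arm 1 with $\tilde\mu=\nu_1/2$ is a correct output.

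**Lemma 3.** *(i) If some player is ready, then all players passed and hold the same admissible plan. (ii) The probability that some player is ready with an unsound plan is at most $e^{-\ell}$. (iii) For large $n$, given an accurate and admissible draft, all players pass with probability at least $15/16$.*

### 2.4 Step 4: Stopping Together

In setting 1 polls are exact, so either everybody is ready or nobody is, and ready players stop at once. Without sensing, some players may be ready while others are not.

`Countdown` starts with a poll in which the players who are not ready object. The leader *commits* if it is cleared. Ready followers become *active*. After $n$ further rounds, a committed leader stops, and so does every follower who is still active.

A committed leader jams arm 1 in designated rounds, and a follower gives up if it is rewarded there. If there is no committed leader, every follower must therefore obtain such a reward before the deadline. To do so quickly, it needs to know roughly how many followers it is competing with. The weaker arms supply this information.

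Each active follower $i$ keeps a set $U_i$ of possibly active indices, initially $\{2,\dots,m\}$. Let $V_k=\nu_1+\dots+\nu_k$ and $J=\lceil\log_2m\rceil$. The players repeat the following *period* $\lfloor n/(2Q^4)\rfloor$ times, parking whenever they have no other instruction.

- **Survey** ($Q^4$ rounds). For each $g=0,\dots,Q-1$ and $k\le m$, set
$$j_k(g)=1+\left\lfloor3\hat\Phi\,(V_{k-1}+g\nu_k/Q)\right\rfloor,\qquad\beta_k=2^{-j_k(g)-2}\,\mathbf 1\{j_k(g)\le J\}.$$
For each $g$, the active followers perform one sweep with these densities. If follower $i$ is rewarded on arm $k\le m$, it deletes $B_k\setminus\{i\}$ from $U_i$.
- **Listen** ($Q^4$ rounds). A committed leader plays arm 1. In each round, each active follower $i$ plays arm 1 independently with probability $1/(2|U_i|)$. If it is rewarded there, it becomes inactive.

**Lemma 4.** *Condition on any history up to the end of `Audit` in which all players are ranked and hold the same sound, admissible plan. Then, with probability at least $1-n^{K^2}e^{-\ell}$, either everybody stops at the end of `Countdown` or nobody does.*

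### 2.5 Putting it all Together

> **Proposed algorithm** (for each player; inputs $K$, $\delta$, and $M$ in setting 2)
>
> For $n=n_0,2n_0,4n_0,\dots$:
> 1. Run `GetRank`, `Draft` and `Audit`.
> 2. In setting 1, stop if ready.
> 3. In settings 2 and 3, run `Countdown`, and stop if committed or still active.
>
> On stopping, output arm 1 of the plan and $\tilde\mu=\nu_1/2$.

**Theorem 1.** *In each setting $\sigma$, the proposed algorithm is $\delta$-correct. For all $\mu\ne0$ and $M<K$,*
$$\mathbb E\tau\le C\,T_\sigma\ln(1/\delta)+(CK/\mu_{(1)})^C,$$
*where $C$ is universal. The expected regret up to time $\tau$, relative to the $M$ best arms, is at most $CK\ln(1/\delta)+(CK/\mu_{(1)})^C$.*

The next statement isolates the role of simultaneity.

**Proposition 1.** *In setting 2, suppose that players may output an arm at different times and keep following the algorithm afterwards. Then they can all output the same good arm with error probability at most $\delta$, the last output having expected time at most $C\,T_1\ln(1/\delta)+(CK/\mu_{(1)})^C$.*

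## 3 Lower Bounds

In this section $2\le M<K$, $0<\mu_{(1)}\le1/16$ and $\delta\le2^{-10}$. None of the proofs uses the output $\tilde\mu$. The first bound is the usual statistical one.

**Lemma 5.** *In any of the three settings, a $\delta$-correct algorithm has $\mathbb E\tau\ge T_1L/840$.*

For the second bound, ask at each moment which players would stop by a given deadline if they were never rewarded again. At first nobody would, and in the end everybody would. At some moment the players are therefore split in half. We then find a set that meets both halves and whose members collide with each other so often that, with appreciable probability, none of them is rewarded again.

**Lemma 6.** *Without collision sensing, a $\delta$-correct algorithm has $\mathbb E\tau\ge\Phi L/500$. This remains true if the players know $M$, run different programs and share randomness.*

For the third bound, players who receive few rewards cannot tell a crowded system from a nearly empty one with poor arms.

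**Lemma 7.** *Without collision sensing, an algorithm that is $\delta$-correct both for $M$ players and for two players has $\mathbb E\tau\ge\Psi L/480$ when run by $M$ players.*

Together, these lemmas give the converse to Theorem 1.

**Theorem 2.** *Under the assumptions of this section, every $\delta$-correct algorithm in setting $\sigma$ satisfies*
$$\mathbb E\tau\ge\frac{T_\sigma}{2000}\ln\frac1\delta .$$

## 4 Conclusion

Finding a good arm is only one part of the cost of agreeing on it. Without collision sensing, stopping together costs $\Phi\ln(1/\delta)$ rounds, and ignorance of $M$ costs $\Psi\ln(1/\delta)$ rounds. Each can exceed the statistical cost by an unbounded factor. These results concern high confidence: our constants and the additive polynomial in Theorem 1 are large, and we claim no practical gain at moderate $\delta$.

## Appendix A: Proofs

### A.1 Technical results

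For $Y\sim\mathrm{Bin}(N,x)$ and $y,\epsilon>0$, we use the Hoeffding and Chernoff bounds
$$\mathbb P(|Y/N-x|\ge\epsilon)\le2e^{-2N\epsilon^2},\qquad\mathbb P\left(Y\le\tfrac34Nx\right)\le e^{-Nx/32},$$
$$\mathbb P(Y\ge N\nu)\le e^{Nxy}(1+y)^{-N\nu}.\tag{3}$$
The last one is Markov's inequality applied to $(1+y)^Y$.

Suppose that an event has probability at least $1/5$ under $\mathbb P$ and at most $\delta\le2^{-10}$ under $\mathbb P'$. By data processing,
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge L/5-\ln2\ge L/10.\tag{4}$$

The function $\psi(x)=x\ln(1+x/\bar\mu)$ is increasing and convex, with $\psi(0)=0$ and $\psi(2x)\le4\psi(x)$. Jensen's inequality gives $1/\Psi\ge\bar\mu\ln2$. Also $\Phi\le1/\bar\mu$, because $H_N\le N$ and $\sum_{k\le N}\mu_{(k)}\ge N\bar\mu$. Hence
$$\mu_{(1)}T_3\le M\bar\mu\,T_3\le K+M+M/\ln2\le4K.\tag{5}$$

**Proposition 2.** *Let $S,W\subset[m]$ be disjoint, let $i\in S$, and suppose $(|S|+|W|)\beta_k\le1/2$. Then in at least a fraction $|W|\beta_k^2/2$ of the rounds of a sweep, $B_k\cap S=\{i\}$ and $B_k\cap W\neq\emptyset$.*

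*Proof.* The values of a uniform polynomial of degree at most 2 are uniform and three-wise independent. For each $w\in W$, the event $B_k\cap(S\cup W)=\{i,w\}$ therefore has probability at least $\beta_k^2-(|S|+|W|)\beta_k^3\ge\beta_k^2/2$. These events are disjoint. ∎

A phase contains $O(K\ln n)$ polls of $K^2h$ rounds each. We choose the constant in $n_0$ so that, for all $n\ge n_0$, a phase lasts at most $7n$ rounds and
$$\left(\lfloor n/(2Q^4)\rfloor-K^2\right)Q^4\ge n/4,\qquad(1+n^{K^2})e^{-\sqrt n}\le1/n.\tag{6}$$

### A.2 Proof of Lemma 1

Two players using the same $s$ collide in all their own rounds. So a rank cannot be taken by two players at once, nor taken once it is held. An objector collides with every non-objector in all of the latter's own rounds, which proves the second claim.

In each frame, an unranked player draws a value used by nobody else with probability at least $1/K$. It then obtains a rank with probability at least $\mu_{(1)}$. In a poll without an objector, each player has $h$ collision-free pulls of the best arm. The phase thus fails to be clean with probability at most
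$$K\exp\left(-\lfloor n/K^2\rfloor\mu_{(1)}/K\right)+O(K^2\ln n)\,e^{-h\mu_{(1)}},$$
which is at most $1/16$ for large $n$. ∎

### A.3 Proof of Lemma 2

**Accuracy.** In a clean phase, everybody records the true set of ranks and the true counts of the unique leader. Except with probability $2K\exp(-2hn^{-2/5})\le1/16$, all the leader's estimates satisfy $|\hat\mu_k-\mu_k|\le n^{-1/5}$.

If $\hat\mu_k\ge n^{-1/10}$, then for large $n$ we have $|\hat\mu_k-\mu_k|\le\hat\mu_k/9$, so $\nu_k/\mu_k\in[3/5,3/4]$. Otherwise $\nu_k=0$ and $\mu_k\le2n^{-1/10}\le\mu_{(1)}/K$. This proves (2).

**Comparison of $\hat T$ and $T_\sigma$.** The inequalities (2) remain true after sorting both vectors. In particular $\mu_{(1)}\le2\nu_1$, so $K/(m\nu_1)\le2T_1$. For $N\le M$,
$$\sum_{k\le N}\mu_{(k)}\le2V_N+\mu_{(1)}\le4V_N,$$
so $\hat\Phi\le4\Phi$. Finally,
$$\sum_{k\le M}\psi(\mu_{(k)})\le\sum_{k\le M}\psi(2\nu_k)+M\psi(2\nu_1/K)\le8\sum_{k\le M}\psi(\nu_k).$$
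Since $\bar\nu\le\bar\mu$, this gives $\hat\Psi\le8\Psi$. ∎

### A.4 Proof of Lemma 3

Statement (i) follows from Lemma 1.

For (ii), condition on the history before `Audit`. By (i), we may assume that all players are ranked and hold the same admissible plan. Their indices form a set $S\subset[m]$ of size $M$. Their actions in the tests are now fixed, and tests (a) and (b) have no collisions. We bound the probability that all players pass in three cases, which cover all unsound plans. In each case the bound is at most $e^{-\ell}$ by (1).

**An underestimated arm.** Suppose that $M>m/2$ and that $\mu_k>4\nu_1$ for some $k$. If all pass (a), the $Mu'$ pulls of arm $k$ yield at most $\frac34Mu'\mu_k$ rewards. Since $Mu'\ge mn/(4K)$, this has probability at most
$$\exp\left(-\frac{nm\nu_1}{32K}\right)\le\exp\left(-\frac{n}{32\hat T}\right).$$

**A large deficit.** Suppose that $M>m/2$ and $D\ge1/(12\hat T)$. If all pass (b), each arm $k\le m$ yields at least $Mu\nu_k$ rewards. For an arm with $\mu_k<\nu_k/2$, inequality (3) with $y=1$ bounds the probability of this by $e^{-Mu\nu_k/6}$. Arms are independent and $Mu\ge n/4$. So all pass with probability at most $e^{-nD/24}\le e^{-n/(288\hat T)}$.

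**Too many phantoms.** Suppose that $M\le m/2$. This occurs only in setting 3, since $m=M$ in the other two. Fix $k\le m$ and let $x=\nu_k/\bar\nu\le m$. Choose $z=z_k$ if $Mz_k\le m$, and $z=1$ otherwise. In both cases $Mz\le m$ and
$$M\ln(1+z)\ge\tfrac12\ln(1+x).\tag{7}$$
In the first case (7) is immediate. In the second it follows from $M>m/z_k\ge x/\sqrt{1+x}\ge\ln(1+x)$.

Consider the sweeps of test (c) that use this $z$ on arm $k$. They are well defined because $\sum_kz_k\le\sqrt2\,m$, and their density satisfies $z/(8m)\le\beta_k\le z/(4m)$. Choose $W\subset[m]\setminus S$ of size $\lceil m/(2z)\rceil$, which is at most $m/z$. Proposition 2 applies to each $i\in S$, and the sweeps fill at least $n/2$ rounds. So the number $v$ of rounds in which exactly one real player is on arm $k$, although $|B_k|\ge2$, satisfies
$$v\ge M\cdot\frac n2\cdot\frac{z}{256m}\ge Muy,\qquad\text{where }y=z/512.$$
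For all players to pass, these $v$ cells must be zero, and arm $k$ must yield at least $Mu\nu_k$ rewards in (b). By (3), this has probability at most
$$e^{-v\mu_k}\,e^{Mu\mu_ky}\,(1+y)^{-Mu\nu_k}\le(1+y)^{-Mu\nu_k}\le\exp\left(-\frac{u\nu_k\ln(1+x)}{1024}\right).$$
The last step uses $\ln(1+y)\ge\ln(1+z)/512$ and (7). This bound holds whatever the true mean $\mu_k$ is. Multiplying over $k\le m$ and using $u\ge n/(2m)$ gives $e^{-n/(2048\hat\Psi)}$. This proves (ii).

For (iii), test (c) cannot fail when there is no phantom. By (2), failing (a) requires an empirical mean to deviate by at least $\nu_1$. Failing (b) requires a deviation of at least $\nu_k/3$ on an arm with $\nu_k>0$. Every positive $\nu_k$ is at least $\frac23n^{-1/10}$, and $u\ge u'\ge n/(2K)$. Hoeffding's inequality bounds the total failure probability by $4K^2\exp(-n^{4/5}/(21K))$, which is at most $1/16$ for large $n$. ∎

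### A.5 Proof of Lemma 4

**The sweeps are well defined.** The densities are multiples of $1/Q$, because $2^{J+2}\le8m\le Q$. By definition of $\hat\Phi$,
$$j_k(g)>3\hat\Phi V_{k-1}\ge3H_{k-1}\ge3\ln k\ge2\log_2k,$$
so $\sum_k\beta_k\le\frac14\sum_kk^{-2}<1$.

**A committed leader.** If the leader commits, then everybody is ready by Lemma 1. The leader occupies arm 1 in every listening round, so no follower becomes inactive, and everybody stops.

From now on, suppose that the leader has not committed or is a phantom. We bound the probability that some follower remains active.

**The state.** Let $S$ be the set of active indices. The *state* consists of $S$ and the sets $(U_i)_{i\in S}$. A reward in a survey round proves that the other members of the block are not active, so $S\subset U_i$ at all times. Each change of state decreases $\sum_{i\in S}|U_i|$. Hence there are at most $K^2$ changes.

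We claim that a period starting with $s=|S|\ge1$ leaves the state unchanged with conditional probability at most
$$q=\exp\left(-Q^4/(3072\,\hat\Phi)\right).$$

**Case 1: at least $s/2$ active followers have $|U_i|<2s$.** As long as the state is unchanged, the probabilities of playing arm 1 in a listening round have sum between $1/8$ and $1/2$. So exactly one follower plays it with probability at least $1/16$. Soundness gives $\mu_1\ge\nu_1/2\ge1/(2\hat\Phi)$. The state therefore survives the listening rounds with probability at most $\exp(-Q^4/(32\hat\Phi))\le q$.

**Case 2: at least $s/2$ active followers have $|U_i|\ge2s$.** For each of them, fix $W_i\subset U_i\setminus S$ of size $s$. Call a survey cell on arm $k$ *useful* if $B_k\cap S=\{i\}$ and $B_k\cap W_i\neq\emptyset$ for one of these followers $i$. If the state survives the period, then all useful cells are zero.

Choose $j\le J$ with $2^{j-1}\le s<2^j$. In a sweep with $j_k(g)=j$, we have $1/8\le s\beta_k<1/4$. By Proposition 2, the fraction of useful cells on arm $k$ in this sweep is at least
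$$\frac s2\cdot\frac{s\beta_k^2}{2}\ge\frac1{256}.$$

Let $w_k$ be the fraction of values of $g$ with $j_k(g)=j$. The interval $I=[\frac{j-1}{3\hat\Phi},\frac j{3\hat\Phi})$ lies in $[0,V_m)$, because $J\le3H_m\le3\hat\Phi V_m$. Counting the points $V_{k-1}+g\nu_k/Q$ that fall in $I$ gives
$$\nu_kw_k\ge\left|I\cap[V_{k-1},V_k)\right|-\nu_k/Q.$$
Moreover $V_m/Q\le\nu_1/(16K)\le1/(16\hat\Phi)$. Summing over $k$, we obtain $\sum_k\nu_kw_k\ge1/(4\hat\Phi)$. By soundness and $\hat T\ge\hat\Phi$,
$$\sum_k\mu_kw_k\ge\frac12\Big(\sum_k\nu_kw_k-D\Big)\ge\frac1{12\hat\Phi}.$$
So all useful cells are zero with probability at most $\exp(-Q^4\sum_k\mu_kw_k/256)\le q$. This proves the claim.

**Putting things together.** Let $P=\lfloor n/(2Q^4)\rfloor$. If a follower remains active, then some $P-K^2$ periods each start with $S\neq\emptyset$ and leave the state unchanged. By a union bound, (6) and (1), this has probability at most
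$$\binom P{K^2}q^{P-K^2}\le n^{K^2}e^{-n/(12288\hat\Phi)}\le n^{K^2}e^{-\ell}.\qquad∎$$

### A.6 Proof of Theorem 1 and Proposition 1

**Correctness.** Only ready players stop. By Lemmas 3 and 4, phase $n$ causes an error with probability at most $(1+n^{K^2})e^{-\ell}$, which is at most $\delta/n$ by (6). In setting 1, exactness of the polls replaces Lemma 4. The sum over all phases is at most $\delta$.

**Duration.** Suppose that $n$ is large and $n\ge2^{18}T_\sigma L$. By (5), we may choose $C_0$ so that large $n$ also satisfy $\sqrt n\ge2^{18}T_\sigma$. Then an accurate draft is admissible, by Lemma 2.

By Lemmas 1–3, with probability at least $3/4$ the phase is clean, the draft is accurate and everybody passes. In that case everybody is ready, the leader commits in settings 2 and 3, and the run ends. Phase $n$ lasts at most $7n$ rounds and $n$ doubles, so summing a geometric series bounds $\mathbb E\tau$. The regret is at most $M\bar\mu\,\mathbb E\tau$, and (5) gives the stated bound. ∎

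**Proposition 1.** Run the algorithm of setting 2 with $\hat T=K/(m\nu_1)$, without `Countdown` and without stopping. The proofs of Lemmas 1–3 apply unchanged.

Suppose that a player obtains $|R|=M<K$ in some phase. It was cleared at least once, so everybody is ranked and $R$ is the true set of ranks. From then on, this player knows with certainty whether it is the leader. The leader chooses, once and for all, arm 1 of the first plan with which it is ready.

Append $K$ polls to each phase. In poll $k$ everybody objects, except the players who know that they are followers, and a leader who has chosen arm $k$. A player outputs $k$ the first time it is cleared in poll $k$.

By Lemma 1, every output equals the leader's choice. By Lemma 3, this choice is good except with probability $\sum_ne^{-\ell}\le\delta$. Everybody has produced an output by the end of any clean phase in which the draft is accurate and all players pass. The duration argument above therefore applies with $T_1$. ∎

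### A.7 Proof of Lemmas 5, 6 and 7

Assume $\mathbb E\tau<\infty$, and now let $n=\lfloor2\mathbb E\tau\rfloor$. Extend the run by letting each player select arm 1 after it stops. This does not affect the error event. By Markov's inequality,
$$\mathbb P(\tau\le n,\text{ no error})\ge1/2-\delta\ge2/5.\tag{8}$$
Let $E_a$ be the event that player 1 stops by time $n$ and outputs an arm other than $a$. By (8), among any two arms there is one with $\mathbb P(E_a)\ge1/5$. On an instance whose only good arm is $a$, the event $E_a$ has probability at most $\delta$. Below, $\mathrm{kl}$ is the Bernoulli divergence.

**Lemma 5.** The two arms with the fewest expected pulls in the first $n$ rounds each have at most $Mn/(K-1)\le2Mn/K$ expected pulls. Choose $a$ among them with $\mathbb P(E_a)\ge1/5$. Raise its mean to $9\mu_{(1)}$, which makes it the only good arm. We have
$$\mathrm{kl}(\mu_a,9\mu_{(1)})\le-\ln(1-9\mu_{(1)})\le21\mu_{(1)}.$$
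By the chain rule, the two laws of the joint history of all players have divergence at most $42n/T_1$. By (4), $n\ge T_1L/420$. ∎

**Lemma 6.** We proceed in four steps.

*A chain of runs.* Order the $nK$ cells of the first $n$ rounds by round, and then by arm. Let $X^{(p)}$ be the reward table that keeps the first $p$ cells and sets the others to zero. Let $A_p$ be the set of players who stop by time $n$ when the algorithm runs on $X^{(p)}$ with the same random seeds.

Suppose that cell $p$ is $(t,k)$. The runs on $X^{(p-1)}$ and $X^{(p)}$ have the same actions up to and including round $t$, and all later rewards are zero in both. Only a player who is alone on arm $k$ in round $t$ can observe a difference. Hence $A_{p-1}$ and $A_p$ differ by at most one player.

*A balanced moment.* Consider the instance with mean $\epsilon$ on arm $a\in\{1,2\}$ and zero elsewhere. As $\epsilon\to0$, its first $n$ rounds are all zero with probability tending to 1. So, on the zero table, the probability that some player stops by time $n$ with an output other than $a$ is at most $\delta$. Summing over $a$ gives $\mathbb P(A_0\neq\emptyset)\le2\delta$.

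By (8), $A_{nK}$ contains all players with probability at least $1/2-\delta$. Therefore, with probability at least $1/2-3\delta\ge1/4$, some $p$ satisfies $|A_p|=\lfloor M/2\rfloor$. Condition on the first such $p$, on the seeds, and on the first $p$ cells. Since $p$ is a stopping time for the sequence of cells, the later cells are still independent with their original laws.

*A set that is rarely exposed.* Call a set $S$ of players *mixed* if it meets both $A_p$ and its complement. Let $\mathcal E(S)$ be the set of cells after the $p$-th, up to round $n$, that are played by exactly one member of $S$ in the run on $X^{(p)}$. Put $e(S)=\sum_{(t,k)\in\mathcal E(S)}\mu_k$.

Let $N$ attain the maximum in $\Phi$. Give each nonempty $S$ the weight
$$\omega(S)=\int_0^{N/M}x^{|S|}(1-x)^{M-|S|}\,\frac{dx}x.$$
If $l_k\ge1$ players select arm $k$ in a given round, the sets that contain exactly one of them have total weight
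$$\int_0^{N/M}l_k(1-x)^{l_k-1}dx\le\min\{1,\ l_kN/M\}.$$
These bounds are each at most 1, and their sum over $k$ is at most $N$. Hence
$$\sum_S\omega(S)\,e(S)\le n\sum_{k\le N}\mu_{(k)}.$$
Both $A_p$ and its complement have at least $M/3$ members. The mixed sets therefore have total weight at least
$$\int_0^N(1-e^{-x/3})^2\,\frac{dx}x\ge\sum_{j\le N}\frac{(1-e^{-1/6})^2}{2j}\ge\frac{H_N}{100},$$
where we kept only the intervals $[j-\frac12,j]$. It follows that some mixed set $S$, determined by the conditioning, has $e(S)\le100n/\Phi$.

*The error.* Since $1-\mu_k\ge e^{-2\mu_k}$, all cells of $\mathcal E(S)$ are zero with conditional probability at least $e^{-200n/\Phi}$. On this event, we claim that the members of $S$ have the same actions and observations up to time $n$ in the true run as on $X^{(p)}$.

The two runs agree through cell $p$. Proceed by induction on the round. A member of $S$ who plays a later cell either collides with another member of $S$ or plays a cell of $\mathcal E(S)$. In both cases it receives zero, whatever the players outside $S$ do. This proves the claim.

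Since $S$ is mixed, one of its members stops by time $n$ and another does not, which is an error. Thus $\delta\ge\frac14e^{-200n/\Phi}$, and so $n\ge\Phi L/250$. ∎

**Lemma 7.** Choose $a\in\{1,2\}$ with $\mathbb P(E_a)\ge1/5$. Let $\mathbb P'$ describe the system that contains only players 1 and 2, with mean $\bar\mu$ on arm $a$ and $\bar\mu/9$ on the other arms. There, $a$ is the only good arm. We compare the laws, under $\mathbb P$ and $\mathbb P'$, of the seeds and the first $n$ rewards of these two players.

Under $\mathbb P$, let $x_i(t)$ be the mean reward of player $i$ in round $t$, given the actions of all players. Players who do not collide occupy distinct arms, so
$$\sum_{i\le M}\psi(x_i(t))\le\sum_{k\le M}\psi(\mu_{(k)})=M/\Psi.$$
The players are exchangeable, so $\mathbb E\,\psi(x_i(t))\le1/\Psi$ for each $i$.

If players 1 and 2 select the same arm, both rewards are zero under both laws. Otherwise, given the past and all actions, their rewards are independent. They have means $x_i(t)$ under $\mathbb P$, and means in $[\bar\mu/9,\bar\mu]$ under $\mathbb P'$. For $y$ in this interval,
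$$\mathrm{kl}(x,y)\le x\ln(1+x/y)-\ln(1-y)\le9\psi(x)+2\bar\mu.$$
Apply the chain rule, and use convexity of the divergence to average over the unobserved actions of the other players. Since $2\bar\mu\le3/\Psi$, the total divergence is at most
$$2n\,(9/\Psi+2\bar\mu)\le24n/\Psi.$$
By (4), $n\ge\Psi L/240$. ∎

Adding the bounds that apply in setting $\sigma$ gives $T_\sigma L\le(840+500+480)\,\mathbb E\tau$, which proves Theorem 2. ∎
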